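\documentclass[11pt, twoside]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amstext}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{cor}[theor]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}
\newtheorem{notation}[theor]{Notation}
\newtheorem{exam}[theor]{Example}
\newtheorem{rem}[theor]{Remark}
\numberwithin{equation}{section}

\newcommand{\mr}{\mathrm}
\newcommand{\es}{\emptyset}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mfg}{\mathfrak{g}}
\newcommand{\mbW}{\mathbf{W}}
\newcommand{\mbY}{\mathbf{Y}}
\newcommand{\mbbP}{\mathbb{P}}
\newcommand{\mbbE}{\mathbb{E}}
\newcommand{\mbbR}{\mathbb{R}}
\newcommand{\msfC}{\mathsf{C}}
\newcommand{\rng}{\mathrm{rng}}
\newcommand{\fr}{\mathrm{fr}}
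\newcommand{\cut}{\mathrm{cut}}
\newcommand{\midw}{\mathrm{mid}_w}

\title[A convergence law at critical parameters]
{A convergence law for aggregation functions and generalized quantifiers at critical parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We study aggregation functions and generalized quantifiers at parameters where they are discontinuous, on random finite structures whose atomic facts are independent and have constant probabilities. We prove a convergence law for a $[0,1]$-valued logic with unconditioned, arbitrarily nested aggregation by maxima, averages, and quantiles averaged over a window of width of order $\sqrt{\log n/n}$. The latter cannot in general be asymptotically eliminated. It follows that every first-order sentence with proportion quantifiers, critical or not, has a sharp (possibly infinite) threshold in $s$ when its comparisons are given the tolerance $s\sqrt{\log n/n}$. The scale is optimal in the following sense. For one uniformly random ternary relation and nondecreasing $w(n)=o(n)$, adding the mean of the $w(n)$ middle entries to maximum, minimum and average preserves the convergence law if and only if $w(n)/\sqrt{n\log n}$ has a limit in $(0,\infty]$.
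\end{abstract}

\maketitle

\section{Introduction}

\noindent
Queries about large structures often refer to a proportion, an average or a median. In two-valued logic such queries are formed with generalized quantifiers, and in many-valued logic with aggregation functions. Koponen and Weitkämper \cite{KW} treat both within one logic, $PLA^*$, whose truth values lie in $[0,1]$. A basic question about any part of this logic is whether it has a convergence law, that is, whether the value of each sentence in a random structure settles down as the domain grows.

On dense random structures the standard way to prove such a law is asymptotic elimination: every formula is shown to be close, with high probability and for all values of its variables, to a formula without quantifiers and aggregations. See for example \cite{Fag, Gleb, Jae, Kai, KL, Kop, KW1, ABL}. The main theorem of \cite{KW} isolates what makes this work. The subformulas of an aggregation take finitely many values, with limiting frequencies, and the aggregation function has to be continuous at these {\em frequency parameters}. For quantifiers this is the requirement that a formula be {\em noncritical} \cite{KL, Kop}.

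The requirement excludes some of the simplest queries. A vertex of a uniformly random graph is adjacent to about half of the vertices, so ``$x$ is adjacent to a majority'' is critical. The same goes for ``$x$ has more neighbours than $y$''. For exact critical comparisons the known results are mostly negative. Keisler and Lotfallah \cite[Proposition~3.1]{KL} give a sentence whose probability does not converge, and Haber, Hershko, Mirabi and Shelah \cite{HHMS} interpret arithmetic with the equicardinality quantifier. The positive results of Fayolle, Grumbach and Tollu \cite{FGT} forbid free variables in the scope of a generalized quantifier. In \cite[Remark~5.11]{KW} it is suggested that a critical threshold be replaced by a nearby constant which is not critical. This raises two questions. Is continuity needed for convergence, or only for elimination? And how close to a critical value can one go?

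We answer these questions for structures of size $n$ whose atomic facts are independent and have constant probabilities in $(0,1)$, and for aggregation without conditioning formulas. Everything happens at the scale
\[
\rho_n=\sqrt{2\log n/n}.
\]
Our main result, Theorem~\ref{main}, is a convergence law for the {\em window continuous} aggregation functions. They include maximum, minimum and average, and also quantiles averaged over a window of width proportional to $\rho_n$. The latter are discontinuous in the sense of \cite{KW}, and they may be nested arbitrarily and applied exactly at their points of discontinuity.

The theorem has a two-valued consequence, Theorem~\ref{threshold}. Let $\varphi$ be any first-order sentence with quantifiers that test continuously differentiable inequalities between proportions. This covers the probability quantifiers of \cite{KL} with constant thresholds, as well as the Rescher and Härtig quantifiers. Relax every comparison in $\varphi$ by $s\rho_n$ in the direction that favours $\varphi$. Then there is $s_\varphi\in[-\infty,\infty]$ such that the probability of the relaxed sentence tends to $0$ if $s<s_\varphi$ and to $1$ if $s>s_\varphi$. No noncriticality assumption is made.

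A second consequence, Corollary~\ref{second term}, concerns sentences built from maximum, minimum, average and directionally differentiable, locally Lipschitz connectives. Their values have the form $c+(c'+o(1))\rho_n$, with constants $c$ and $c'$. The first term is given by \cite{KW1, ABL}. Benedikt and Zhukovskii \cite{BZ} obtain general concentration bounds by logical methods. As far as we know, the exact second term has been available only for particular statistics, such as the maximum degree and some extension counts; see \cite[Section~3]{BZ}.

Theorem~\ref{trichotomy} shows that the scale $\rho_n$ is forced. Let $\midw$ be the mean of the $w(n)$ middle entries of a sequence of length $n$. This trimmed mean interpolates between the average and the median. Suppose that $w$ is nondecreasing and $o(n)$, and consider one uniformly random ternary relation. If $w(n)/\sqrt{n\log n}$ tends to infinity, then $\midw$ can be eliminated. If it tends to a positive real number, then elimination fails but the convergence law holds. In every other case the convergence law fails.

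The method of \cite{KW} cannot prove Theorem~\ref{main}, whatever basic formulas are chosen, since the values of a single formula may become dense in an interval. Instead we study the deviations of frequencies from their limits. Measured in the unit $\rho_n$ and in suitable coordinates, a deviation $z$ has probability about $n^{-\|z\|^2}$. So the deviations form a sparse random structure, with continuously varying exponents, inside the dense one. We analyse it with closures, safe extensions and a predimension, ideas that we take from Shelah and Spencer \cite{SS} and Baldwin and Shelah \cite{BS}. Their laws need irrational exponents, whereas here every exponent occurs. Moreover, a critical aggregation can be decided by a competition between two sparse sets of exceptional tuples. Both difficulties are overcome by shrinking deviations slightly. This hardly changes the values of formulas, but it makes exceptional tuples more numerous by a power of $n$ (Lemma~\ref{transfer}). A zero-one law without elimination on dense random graphs was obtained earlier by Shelah \cite{She}, for a randomly chosen Lindström quantifier.

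Section~\ref{logic} sets up the logic and the aggregation functions that we need. Section~\ref{tolerance} relates them to quantifiers with a tolerance, and Section~\ref{continuity} introduces window continuity. The convergence law and its consequences are stated and proved in Section~\ref{convergence}. Section~\ref{necessity} treats trimmed means.

\subsection*{Notation and terminology}

Tuples are written $\bar a,\bar x,\ldots$, with length $|\bar a|$ and set of entries $\rng(\bar a)$. Signatures are finite and relational, with positive arities. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\cut(c)=\min(1,\max(0,c))$. The arithmetic mean is denoted by am. An event holds {\em with high probability} if its probability tends to $1$ as $n\to\infty$.

\section{Logic with quantile aggregation}\label{logic}

\noindent
We use the part of $PLA^*$ \cite{KW} in which all conditioning formulas are $\top$. In a structure of size $n$, an aggregation that binds $l$ variables then receives sequences of length $n^l$. It is convenient to attach the number $l$ to the aggregation function.

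\begin{defin} {\bf (Aggregation functions and formulas)}
(i) An {\em $r$-ary aggregation function of rank $l$} is a map $F:\bigcup_{n\geq1}\big([0,1]^{n^l}\big)^r\to[0,1]$ which is invariant under reordering each of its $r$ input sequences. We call $n$ the {\em size} of the input.

(ii) Let $\mcF$ be a set of such functions. The formulas of $PLA^*(\sigma,\mcF)$ are generated from the constants in $[0,1]$ and the atomic first-order $\sigma$-formulas by two rules. We may form $\msfC(\varphi_1,\ldots,\varphi_r)$ for every continuous $\msfC:[0,1]^r\to[0,1]$, called a {\em connective}. We may form $F(\varphi_1,\ldots,\varphi_r:\bar y)$, which binds the distinct variables $\bar y$, for every $r$-ary $F\in\mcF$ of rank $|\bar y|$.

(iii) The value $\mcA(\varphi(\bar a))\in[0,1]$ in a finite structure $\mcA$ is defined in the obvious way for constants, atomic formulas and connectives. The value of $F(\varphi_1,\ldots,\varphi_r:\bar y)$ at $\bar a$ is $F(\bar p_1,\ldots,\bar p_r)$, where $\bar p_i$ lists $\mcA(\varphi_i(\bar a,\bar b))$ for all $|\bar y|$-tuples $\bar b$ from the domain.
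\end{defin}

\noindent
A formula in which the second rule is not used is {\em aggregation-free}. We write $\max_{\bar y}\varphi$ for $\max(\varphi:\bar y)$, and similarly for min and am. The connectives $\neg,\wedge,\vee$ are $1-c$, minimum and maximum.

For a sequence $\bar p$ and $c\in\mbbR$, let $H_{\bar p}(c)$ be the proportion of entries of $\bar p$ that are at most $c$. For $0<\alpha\leq1$, the {\em $\alpha$-quantile} $\mfg_{\bar p}(\alpha)$ is the least $c$ with $H_{\bar p}(c)\geq\alpha$. Apart from finitely many points, $\mfg_{\bar p}$ is the unordered functional representation of $\bar p$ used in \cite{KW}. The next definition extends quantiles to several sequences and averages them over a short window.

\begin{defin} {\bf (Window quantiles)}
A {\em gauge} is a continuously differentiable $h:\mbbR^r\to\mbbR$ all of whose partial derivatives are positive on $[0,1]^r$. For $t\in\mbbR$, let $q_{h,t}(\bar p_1,\ldots,\bar p_r)$ be the least $c\in[0,1]$ such that
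\[
h\big(H_{\bar p_1}(c),\ldots,H_{\bar p_r}(c)\big)\geq t,
\]
and let it be $1$ if there is no such $c$. For reals $u<v$ and any rank $l$, the {\em window quantile} $Q_{h,u,v}$ is defined on inputs of size $n$ by
\[
Q_{h,u,v}(\bar p_1,\ldots,\bar p_r)=\frac1{v-u}\int_u^v q_{h,s\rho_n}(\bar p_1,\ldots,\bar p_r)\,ds.
\]
\end{defin}

\begin{exam}\label{trimmed} {\bf (Trimmed means)}
Suppose that $0<w(n)\leq n$. Define a unary aggregation function of rank $1$ by
\[
\midw(\bar p)=\frac{n}{w(n)}\int_{1/2-w(n)/2n}^{1/2+w(n)/2n}\mfg_{\bar p}(\alpha)\,d\alpha,\qquad n=|\bar p|.
\]
This is the average if $w(n)=n$ and the median if $w(n)=1$. If $\bar p$ consists of $j$ ones and $n-j$ zeros, then
\begin{equation}\label{mid on bits}
\midw(\bar p)=\cut\Big(\frac12+\frac{j-n/2}{w(n)}\Big).
\end{equation}
So if $w(n)=o(n)$, the condition $j/n\to1/2$ does not determine the limit of $\midw(\bar p)$. In the terminology of \cite{KW}, $\midw$ is not ct-continuous at the values $0,1$ with frequencies $1/2,1/2$. If $w(n)=2un\rho_n$, then $\midw=Q_{h,-u,u}$ with $h(\nu)=\nu-1/2$.
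\end{exam}

\section{Approximating generalized quantifiers with window quantiles}\label{tolerance}

\noindent
We now define a two-valued logic in which proportions are compared up to a tolerance $t$. Tolerances that are fixed while $n\to\infty$ are familiar from Bacchus, Grove, Halpern and Koller \cite{BGHK}. Ours will tend to $0$ with $n$, and may be negative.

\begin{defin} {\bf (Proportion quantifiers)}
The logic $FOP(\sigma)$ extends first-order logic, with $\neg,\wedge,\vee,\exists,\forall$, by formulas $[h]\bar y(\varphi_1,\ldots,\varphi_r)$, where $h$ is an $r$-ary gauge. For $t\in\mbbR$ we define $\mcA\models_t\varphi(\bar a)$ by the usual clauses for atomic formulas and $\wedge,\vee,\exists,\forall$, together with the following two.
\begin{enumerate}
\item $\mcA\models_t\neg\varphi(\bar a)$ if and only if $\mcA\not\models_{-t}\varphi(\bar a)$.
\item $\mcA\models_t[h]\bar y(\varphi_1,\ldots,\varphi_r)(\bar a)$ if and only if $h(\nu_1,\ldots,\nu_r)\geq-t$, where $\nu_i$ is the proportion of $|\bar y|$-tuples $\bar b$ with $\mcA\models_t\varphi_i(\bar a,\bar b)$.
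\end{enumerate}
\end{defin}

\noindent
By induction, a formula that holds for some $t$ holds for all larger $t$. For $t=0$ we have the ordinary semantics of generalized quantifiers in the sense of Mostowski.

\begin{exam}
The gauge $\nu-\alpha$ gives the probability quantifier $\exists^{\geq\alpha}\bar y$ of \cite{KL}. More generally, let $h_0$ be any continuously differentiable function on $\mbbR^r$. For large $C$,
\[
h(\bar\nu,\bar\nu')=h_0(\bar\nu)+C\sum_{i=1}^r(\nu_i+\nu'_i-1)
\]
is a gauge, and for $t=0$ the formula $[h]\bar y(\varphi_1,\ldots,\varphi_r,\neg\varphi_1,\ldots,\neg\varphi_r)$ says that $h_0(\bar\nu)\geq0$. Hence $FOP(\sigma)$ expresses all polynomial inequalities between proportions, and in particular the Rescher and Härtig quantifiers.
\end{exam}

\begin{prop}\label{sandwich}
Let $\varphi(\bar x)\in FOP(\sigma)$ and $u<v$. There is a formula $\varphi^{u,v}(\bar x)$, whose aggregation functions are maxima, minima and window quantiles, such that in every structure $\mcA$ of size $n$:
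\begin{enumerate}
\item if $\mcA\models_{u\rho_n}\varphi(\bar a)$, then $\mcA(\varphi^{u,v}(\bar a))=1$;
\item if $\mcA\not\models_{v\rho_n}\varphi(\bar a)$, then $\mcA(\varphi^{u,v}(\bar a))=0$.
\end{enumerate}
\end{prop}

\noindent
{\bf Proof.}
We use induction on $\varphi$, for all $u<v$ at once. Atomic formulas are kept, and $\wedge,\vee,\exists,\forall$ become minima and maxima. Put $(\neg\varphi)^{u,v}=\neg\varphi^{-v,-u}$. For $\varphi=[h]\bar y(\varphi_1,\ldots,\varphi_r)$ put
\[
\varphi^{u,v}=\neg Q_{h,-v,-u}(\neg\varphi_1^{u,v},\ldots,\neg\varphi_r^{u,v}:\bar y).
\]
Let $\bar p_i$ list the values of $\neg\varphi_i^{u,v}(\bar a,\bar b)$, and let $\nu_i(t)$ be the proportion of $\bar b$ with $\mcA\models_t\varphi_i(\bar a,\bar b)$. By induction, $\nu_i(u\rho_n)\leq H_{\bar p_i}(c)\leq\nu_i(v\rho_n)$ for $0\leq c<1$. Since $h$ is increasing, $q_{h,s\rho_n}(\bar p_1,\ldots,\bar p_r)$ is $0$ for all $s\in[-v,-u]$ in case (1), and $1$ for all such $s$ in case (2).
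\hfill $\square$

\section{Window continuity of aggregation functions}\label{continuity}

\noindent
The continuity notions of \cite{KW} identify long sequences that have nearly the same entries with nearly the same frequencies. Our notion also lets an aggregation function use what window quantiles can see.

\begin{defin}\label{window continuity} {\bf (Window continuity)}
Fix $r$ and $l$. A {\em test} is a function
\[
(\bar p_1,\ldots,\bar p_r)\mapsto G(\msfC_1\bar p_{i_1},\ldots,\msfC_j\bar p_{i_j}),
\]
where $G$ is the maximum (and $j=1$) or a window quantile of rank $l$, and the $\msfC_i$ are unary connectives applied entrywise. An $r$-ary aggregation function $F$ of rank $l$ is {\em window continuous} if for every $\eps>0$ there are $\gamma>0$, $N$ and finitely many tests with the following property. Whenever two inputs have (possibly different) sizes at least $N$, and each of the tests differs on them by at most $\gamma$, $F$ differs on them by at most $\eps$.

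We write $wPLA^*(\sigma)$ for $PLA^*(\sigma,\mcF)$ when $\mcF$ consists of all window continuous aggregation functions.
\end{defin}

\begin{prop}\label{examples}
The following are window continuous.
\begin{enumerate}
\item[(i)] Maximum, minimum and all window quantiles.
\item[(ii)] Every $F$ such that for each $\eps>0$ there is $\gamma>0$ for which all sufficiently large inputs with $\max_i\int_0^1|\mfg_{\bar p_i}-\mfg_{\bar q_i}|\leq\gamma$ satisfy $|F(\bar p_1,\ldots,\bar p_r)-F(\bar q_1,\ldots,\bar q_r)|\leq\eps$. An example is am.
\item[(iii)] $\midw$, if $w(n)/\sqrt{n\log n}$ tends to a positive real number.
\end{enumerate}
\end{prop}

\noindent
{\bf Proof.}
Part (i) is immediate. For (ii), let $h_j(\nu)=\nu-j/M$ for $1\leq j<M$. If $\rho_n\leq1/M$, then $Q_{h_j,0,1}(\bar p)$ lies between $\mfg_{\bar p}(j/M)$ and $\mfg_{\bar p}((j+1)/M)$. Consider the step function that has this value on $(j/M,(j+1)/M]$ and is $0$ on $(0,1/M]$. Since $\mfg_{\bar p}$ is monotone, the step function is within $1/M$ of $\mfg_{\bar p}$ in the $L_1$ norm. Now take $M$ large. For (iii), let $w(n)/(n\rho_n)\to2u$ and $h(\nu)=\nu-1/2$. Then $\midw$ and $Q_{h,-u,u}$ average $\mfg_{\bar p}$ over concentric intervals whose lengths have ratio tending to $1$. So their difference tends to $0$ uniformly.
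\hfill $\square$

\begin{rem}
The condition in (ii) is the asymptotic uniform continuity of \cite{KW}, required on all inputs. We do not claim that every ct-continuous function is window continuous. Indeed, ct-continuity only concerns sequences whose entries cluster at finitely many points, and formulas of $wPLA^*(\sigma)$ produce other sequences as well.
\end{rem}

\section{Convergence without elimination}\label{convergence}

\noindent
We first state the convergence law and its consequences. The proofs occupy the subsections that follow.

\begin{notation}\label{setting}
Fix a signature $\sigma$ and a number $\alpha_R\in(0,1)$ for each $R\in\sigma$. Let $\mbW_n$ be the set of $\sigma$-structures with domain $D_n=\{1,\ldots,n\}$. Under $\mbbP_n$, each atomic fact $R(\bar a)$ holds with probability $\alpha_R$, independently of the others.
\end{notation}

\noindent
The results also apply to the random graph $G(n,p)$ with constant $p\in(0,1)$, because it is defined by $x\neq y\wedge R(x,y)\wedge R(y,x)$ when $\alpha_R=\sqrt p$.

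\begin{theor}\label{main}
In the setting of Notation~\ref{setting}, the value of every sentence $\varphi\in wPLA^*(\sigma)$ converges in probability to a constant $c_\varphi$. More generally, for every $\varphi(\bar x)\in wPLA^*(\sigma)$ there is an aggregation-free $\psi(\bar x)$ such that, for each fixed tuple $\bar a$ of distinct positive integers, $\mcA(\varphi(\bar a))-\mcA(\psi(\bar a))\to0$ in probability.
\end{theor}

\noindent
The approximation is in general not uniform in $\bar a$, as Theorem~\ref{trichotomy} will show. In particular, $\varphi$ cannot be replaced by $\psi$ inside a larger formula.

\begin{theor}\label{threshold}
In the setting of Notation~\ref{setting}, for every sentence $\varphi\in FOP(\sigma)$ there is $s_\varphi\in[-\infty,\infty]$ such that, for real $s$,
\[
\lim_{n\to\infty}\mbbP_n\big(\mcA\models_{s\rho_n}\varphi\big)=
\begin{cases}0&\text{if }s<s_\varphi,\\ 1&\text{if }s>s_\varphi.\end{cases}
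\]
In particular, if $s_\varphi\neq0$, then the probability of $\varphi$ in the ordinary semantics tends to $0$ or $1$.
\end{theor}

\noindent
{\bf Proof.}
Let $s_\varphi$ be the infimum of the $s$ for which the probability tends to $1$. Monotonicity gives the second case. If $s<s_\varphi$, choose $v$ with $s<v<s_\varphi$. By Theorem~\ref{main}, $\varphi^{s,v}$ converges in probability to a constant $c$. If $c>0$, then Proposition~\ref{sandwich}(2) gives $\mcA\models_{v\rho_n}\varphi$ with high probability, which contradicts $v<s_\varphi$. So $c=0$, and Proposition~\ref{sandwich}(1) gives the first case.
\hfill $\square$

\begin{cor}\label{second term}
In the setting of Notation~\ref{setting}, let $\varphi$ be a sentence whose aggregation functions are among max, min and am. Suppose that each of its connectives is the restriction of a locally Lipschitz function on $\mbbR^r$ that has all one-sided directional derivatives everywhere. Then $(\mcA(\varphi)-c_\varphi)/\rho_n$ converges in probability to a real constant.
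\end{cor}

\begin{exam}
Let $E$ be binary with $\alpha_E=1/2$, and let $\psi(x)$ be $\exists^{\geq1/2}y\,E(x,y)$. With tolerance $s\rho_n$, $s>0$, elements fail $\psi$ independently with probability $n^{-4s^2+o(1)}$. So $\forall x\,\psi(x)$ has threshold $1/2$. The sentence $\exists^{\geq1}x\,\psi(x)$ tolerates $sn\rho_n=n^{1/2+o(1)}$ exceptions, and its threshold is $1/\sqrt8$. Thus a nested quantifier can be decided by the size of a set of vanishing density. This is the main obstacle in the proof.
\end{exam}

\subsection{Deviations and their predimension}

Let $A\subseteq D_n$ and let $L$ be a finite set of new symbols. An {\em $L$-atom over $A$} is an expression $R(\bar u)$, with entries in $A\cup L$, at least one of which is in $L$. An {\em $L$-type over $A$} assigns truth values to all these atoms. In a structure $\mcA$, every injection $g:L\to D_n\setminus A$ has a type. The probability that this type is $\theta$ is a number $\pi(\theta)>0$ which does not depend on $n$ or $g$.

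If $L=\{y_1,\ldots,y_l\}$, we speak of $l$-types and identify injections with {\em proper} tuples, that is, $l$-tuples of distinct elements outside $A$. For a set $\Theta$ of $l$-types, $\fr(\Theta)$ is the number of proper tuples with type in $\Theta$, divided by $n^l$.

For a set $\tau$ of $L$-atoms put
\[
\xi_\tau(g)=\prod_{R(\bar u)\in\tau}\frac{\mcA(R(g\bar u))-\alpha_R}{\sqrt{\alpha_R(1-\alpha_R)}},
\]
where $g$ acts as the identity on $A$. As functions of the type of $g$, the $\xi_\tau$ form an orthonormal basis with respect to $\pi$.

\begin{defin} {\bf (Deviations and predimension)}
Fix a symbol $*$. Let $J(A)$ consist of the sets $\tau$ of $\{*\}$-atoms over $A$ in which some element of $A$ occurs. Put $J(X/A)=J(A\cup X)\setminus J(A)$. For $\tau\in J(D_n)$ let
\[
Z_\tau=\frac1{n\rho_n}\sum_b\xi_\tau(b),
\]
where $b$ ranges over the elements of $D_n$ that do not occur in $\tau$. For $A,X\subseteq D_n$ let
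\[
Z(X/A)=(Z_\tau:\tau\in J(X/A)),\qquad \delta(X/A)=|X\setminus A|-\|Z(X/A)\|^2,
\]
and write $Z(X)$ for $Z(X/\es)$.
\end{defin}

\noindent
Bijections between sets of points will be used, without further mention, to identify types and coordinates over these sets. Comparing index sets gives
\begin{align}
\delta(X\cup Y/A)&=\delta(X/A)+\delta(Y/A\cup X),\label{chain}\\
\delta(Y/B)&\leq\delta(Y/A\cup(Y\cap B))\qquad\text{if }A\subseteq B.\label{submodular}
\end{align}
Informally, $n^{\delta(X/A)}$ is the expected number of sets that look like $X$ over $A$. This rests on the following standard estimate for moderate deviations.

\begin{lem}\label{mdp}
For each $n$, let $n\rho_nS_n$ be a sum of at most $n$ independent centred random vectors in $\mbbR^d$, all bounded by one constant. Suppose that the sum of their covariance matrices, divided by $n$, tends to the identity. Then, for fixed $c\in\mbbR$, $z\in\mbbR^d$ and $\gamma>0$,
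\[
\mbbP(\|S_n\|^2\geq c)\leq n^{-c+o(1)},\qquad \mbbP(\|S_n-z\|<\gamma)\geq n^{-\|z\|^2-o(1)}.
\]
\end{lem}

\noindent
{\bf Proof.}
For $\lambda\in\mbbR^d$, a Taylor expansion of each factor gives
\[
\frac1{\log n}\log\mbbE\exp\big(\log n\,\langle\lambda,S_n\rangle\big)\to\frac{\|\lambda\|^2}4.
\]
By the Gärtner--Ellis theorem \cite[Theorem~2.3.6]{DZ}, a finite differentiable limit of this kind implies a large deviation principle, here with speed $\log n$, whose rate function is the Legendre transform of the limit. That transform is $\|z\|^2$.
\hfill $\square$

\medskip
\noindent
For a set $U$ of fixed size, the vectors $(\xi_\tau(b):\tau\in J(U))$ with $b\notin U$ are independent and centred, and have identity covariance. The terms with $b\in U$ contribute $o(1)$ to $Z(U)$. Hence
\begin{equation}\label{tail}
\mbbP_n(\|Z(U)\|^2\geq c)\leq n^{-c+o(1)}.
\end{equation}

\begin{defin} {\bf (Patterns)}
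A {\em pattern over $A$} is a triple $(L,\theta,z)$, where $\theta$ is an $L$-type over $A$ and $z\in\mbbR^{J(L/A)}$. For $X\subseteq L$ put $\delta_z(X)=|X|-\sum_{\tau\in J(X/A)}z_\tau^2$. The pattern is {\em safe} if $\delta_z(X)\geq0$ for all $X\subseteq L$. A {\em $\gamma$-realization} of it is an injection $g:L\to D_n\setminus A$ of type $\theta$ such that $\|Z(gL/A)-z\|\leq\gamma$ and $|\delta(gX/A)-\delta_z(X)|\leq\gamma$ for all $X\subseteq L$.
\end{defin}

\subsection{Typical structures}

The next proposition contains the probabilistic part of the proof of Theorem~\ref{main}.

\begin{prop}\label{typical}
There are $\mbY_n\subseteq\mbW_n$ with $\mbbP_n(\mbY_n)\to1$ such that, for all $m,l$ and $\gamma>0$, the following hold for all sufficiently large $n$, all $\mcA\in\mbY_n$ and all $A\subseteq D_n$ with $|A|\leq m$.
\begin{enumerate}
\item[(a)] $\delta(A/\es)\geq-\gamma$.
\item[(b)] For every $s\geq0$, at most $n^{s+\gamma}$ sets $Y\subseteq D_n\setminus A$ with $|Y|\leq l$ satisfy $\delta(Y/A\cup X)\leq s$ for all $X\subseteq Y$.
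\item[(c)] Every safe pattern $(L,\theta,z)$ over $A$ with $|L|\leq l$ has at least $n^{\delta_z(L)-\gamma}$ $\gamma$-realizations.
\item[(d)] For every set $\Theta$ of $l$-types over $A$,
\[
\big|\fr(\Theta)-\pi(\Theta)-\rho_n\langle\zeta_\Theta,Z(A)\rangle\big|\leq\gamma\rho_n,
\]
where $\zeta_\Theta\in\mbbR^{J(A)}$ depends only on $\Theta$, and $\|\zeta_\Theta\|\leq\sqrt l$.
\end{enumerate}
\end{prop}

\noindent
{\bf Proof.}
It suffices to show that each part holds with high probability for fixed $m,l,\gamma$. We then obtain $\mbY_n$ by letting $m$, $l$ and $1/\gamma$ grow slowly enough with $n$. Part (a) follows from \eqref{tail} and a union bound.

(b) The case $s>l$ is trivial. By rounding $s$ up to a multiple of $\gamma/2$, and then halving $\gamma$, we see that it is enough to treat one fixed $s$. Fix $A$ and let $N$ count the sets in question. If $Y_1,\ldots,Y_j$ are among them and $U$ is their union, then \eqref{chain} and \eqref{submodular} give $\delta(U/A)\leq js$. Hence $\|Z(A\cup U)\|^2\geq|U|-js$, which by \eqref{tail} has probability at most $n^{-|U|+js+o(1)}$. There are $O(n^i)$ sequences $(Y_1,\ldots,Y_j)$ with $|U|=i$. Thus $\mbbE N^j\leq n^{js+o(1)}$ and $\mbbP_n(N>n^{s+\gamma})\leq n^{-j\gamma+o(1)}$. Take $j>m/\gamma$ and sum over $A$.

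(c) We may assume that $|L|=l\geq1$. The vectors $z$ of safe patterns form a compact set. Those with $\delta_z(X)>0$ for all nonempty $X$ are dense in it, as scaling $z$ shows. So finitely many of the latter approximate every safe $z$ to within $\gamma/2$, both in norm and in all $\delta_z(X)$. It is therefore enough to treat one $A$ and one such pattern, and to bound the probability of failure by $\exp(-n^c)$ for some $c>0$.

Write $e(X)=|X|-\delta_z(X)$. Choose $\kappa\in(0,1/4)$ with $2l\kappa<\gamma/2$ and $e(X)\leq(1-2\kappa)|X|$ for all $X\subseteq L$. Choose $\gamma'\in(0,\gamma/2)$ so small that moving $z$ by at most $2\gamma'$ changes each sum of squares of coordinates by at most $\min(\gamma,\kappa/8)$. Take disjoint sets $W_{j,y}\subseteq D_n\setminus A$, for $1\leq j\leq n^\kappa$ and $y\in L$, each of size $M=\lceil n^{1-2\kappa}\rceil$. Let $W_j=\bigcup_yW_{j,y}$, and let $B$ be the rest of $D_n\setminus A$.

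Define $Z'_\tau$ like $Z_\tau$, but summing only over $b\in B$. Only $O(n^{1-\kappa})$ independent terms are omitted. By Hoeffding's inequality, outside an event of probability $\exp(-n^{\kappa/2})$ we have $\|Z(U/A)-Z'(U/A)\|\leq\gamma'$ for all $j$ and all $U\subseteq W_j$ of size $l$. Let $N_j$ count the injections $g$ of type $\theta$ with $g(y)\in W_{j,y}$ for all $y$ and $\|Z'(gL/A)-z\|<\gamma'$. Outside that event, they are all $\gamma$-realizations.

Condition on the types over $A$ of all $b\in B$. Outside an event of probability $\exp(-n^{1/4})$, each $1$-type occurs in $B$ with frequency within $n^{-1/4}$ of its probability. Fix such an outcome. Now $N_j$ depends only on facts that mention an element of $W_j$ and no element of another $W_{j'}$. So the $N_j$ are conditionally independent.

Let $U\subseteq W_j$ have size at most $2l$. The vectors $(\xi_\tau(b):\tau\in J(U/A))$, $b\in B$, are conditionally independent, and are independent of the facts on $A\cup U$. They are centred, since each $\tau$ contains an atom that mentions an element of $U$. The covariance matrix for $b$ is a function of the type of $b$ over $A$, and the $\pi$-mean of this function is the identity. So Lemma~\ref{mdp} applies to $Z'(U/A)$. It applies to every sequence of outcomes as above, and hence uniformly. In particular,
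\[
\mbbE N_j\geq\pi(\theta)M^ln^{-e(L)-o(1)}.
\]
Suppose that $g$ and $g'$ are both counted by $N_j$ and agree exactly on $X$. The index sets $J(gL/A)$ and $J(g'L/A)$ intersect in $J(gX/A)$, so $\|Z'(gL\cup g'L/A)\|^2\geq2e(L)-e(X)-\kappa/4$. Since $n^{e(X)}\leq M^{|X|}$, we get
\[
\mbbE N_j^2\leq\sum_{X\subseteq L}M^{2l-|X|}n^{-2e(L)+e(X)+\kappa/4+o(1)}\leq(\mbbE N_j)^2n^{\kappa/4+o(1)}.
\]
By the Paley--Zygmund inequality, $N_j\geq\mbbE N_j/2\geq n^{\delta_z(L)-\gamma}$ with probability at least $n^{-\kappa/2}$. This fails for all $j$ with probability at most $\exp(-n^{\kappa/2}/2)$.

(d) We use the Hoeffding decomposition. Expand the indicator of $\Theta$ as $\sum_\tau c_\tau\xi_\tau$, so that $c_\es=\pi(\Theta)$ and $\sum_\tau c_\tau^2\leq1$. If exactly $j$ of $y_1,\ldots,y_l$ occur in $\tau$, let $V_\tau$ be $n^{-j}$ times the sum of $\xi_\tau$ over the injections of these $j$ symbols. Then $\fr(\Theta)=\sum_\tau c_\tau V_\tau+O(1/n)$.

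Suppose that $j\geq2$. A term in the expansion of $V_\tau^{2i}$ has mean zero if some element is used by only one of its $2i$ injections. The remaining terms use at most $ij$ elements. Hence $\mbbE V_\tau^{2i}=O(n^{-2i})$ and $\mbbP_n(|V_\tau|>n^{-3/4})=O(n^{-i/2})$. For large $i$, a union bound shows that these terms are negligible for all $A$.

Suppose that $j=1$. If no element of $A$ occurs in $\tau$, then up to $O(1/n)$ the variable $V_\tau$ is one of finitely many centred variables of variance $1/n$ that do not depend on $A$. By Chebyshev's inequality these are $o(\rho_n)$ with high probability. Otherwise, renaming the symbol in $\tau$ to $*$, we have $V_\tau=\rho_nZ_\tau+O(1/n)$. Each member of $J(A)$ arises from $l$ sets $\tau$. Let the corresponding coordinate of $\zeta_\Theta$ be the sum of their coefficients. The Cauchy--Schwarz inequality gives $\|\zeta_\Theta\|^2\leq l$.
\hfill $\square$

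\subsection{Transferring tuples between typical structures}

We now compare two typical structures, whose sizes need not be related in any way.

\begin{defin} {\bf (Closed sets and matches)}
A set $A\subseteq D_n$ is {\em $(k,\eta)$-closed} in $\mcA$ if $\delta(X/A)\geq-\eta$ whenever $|X|\leq k$. A {\em $(k,\eta)$-match} from $\mcA$ to $\mcA'$ is an isomorphism $f:A\to A'$ between induced substructures such that $A$ and $A'$ are $(k,\eta)$-closed and $\|Z(A)-Z(A')\|\leq\eta$. Its {\em size} is $|A|$, which may be $0$.
\end{defin}

\noindent
The inverse of a match is a match. A match remains one when $k$ is decreased or $\eta$ is increased. Given $l,k_0\geq1$ and $\eta_0\in(0,1)$, put
\begin{equation}\label{constants}
\begin{gathered}
k_1=l+k_0\lceil(l+1)/\eta_0\rceil,\qquad k=k_0+k_1,\\
\kappa=\frac{\eta_0^2}{18},\qquad\beta=\frac{\eta_0}{2\sqrt{k_1+1}},\qquad\gamma=\frac{\beta\kappa}2,\qquad 0<\eta\leq\frac{\beta\kappa}{20}.
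\end{gathered}
\end{equation}
A proper $l$-tuple $\bar b$ is {\em generic over $A$} if $\delta(Y/A)\geq l-2\kappa$ whenever $\rng(\bar b)\subseteq Y\subseteq D_n\setminus A$ and $|Y|\leq l+k_0$. Given a match $f:A\to A'$, we call $\bar b'$ a {\em partner} of $\bar b$ if $f$ extends to a $(k_0,\eta_0)$-match of size at most $|A|+k$ that takes $\bar b$ to $\bar b'$. A partner of a proper tuple is proper and has the same type.

It is essential that the constants in \eqref{constants} do not depend on the bound $m$ below.

\begin{lem}\label{transfer}
Fix constants as in \eqref{constants}, and fix $m$. For all sufficiently large $n$ and $n'$, the following hold for all $\mcA\in\mbY_n$, $\mcA'\in\mbY_{n'}$ and every $(k,\eta)$-match $f:A\to A'$ of size at most $m$.
\begin{enumerate}
\item[(i)] All but at most $n^{l-\kappa}$ tuples in $D_n^l$ are generic over $A$. Generic tuples over $A$ and over $A'$ that have the same type are partners.
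\item[(ii)] Every tuple in $D_n^l$ has a partner.
\item[(iii)] If $S$ is a nonempty set of proper nongeneric tuples and $|S|=n^{l-d}$, then at least $(n')^{l-d+\gamma}$ tuples are partners of members of $S$.
\end{enumerate}
\end{lem}

\noindent
{\bf Proof.}
For every real $s$ we have
\begin{equation}\label{count}
\big|\{Y\subseteq D_n\setminus A:|Y|\leq k,\ \delta(Y/A)\leq s\}\big|\leq n^{s+2\eta},
\end{equation}
and likewise in $\mcA'$. Indeed, the set is empty if $s<-\eta$. Otherwise each of its members satisfies $\delta(Y/A\cup X)=\delta(Y/A)-\delta(X/A)\leq s+\eta$ for all $X\subseteq Y$, and Proposition~\ref{typical}(b) applies.

(i) By \eqref{count}, the number of nongeneric tuples is $O(n^{l-2\kappa+2\eta}+n^{l-1})\leq n^{l-\kappa}$. If $\bar b$ is generic, then $\|Z(\rng(\bar b)/A)\|\leq\sqrt{2\kappa}=\eta_0/3$, and $A\cup\rng(\bar b)$ is $(k_0,2\kappa)$-closed by \eqref{chain}. Since $\eta+2\eta_0/3\leq\eta_0$, the second assertion follows.

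(ii) Given $\bar b$, start with $L=\rng(\bar b)\setminus A$. As long as $A\cup L$ is not $(k_0,\eta_0)$-closed, add to $L$ a set that witnesses this. After $j\geq1$ steps, $|L|\leq l+jk_0$ and $\delta(L/A)<l-j\eta_0$. For $j=\lceil(l+1)/\eta_0\rceil$ this would contradict the closedness of $A$. So the process stops with $|L|\leq k_1$ and with $A\cup L$ being $(k_0,\eta_0)$-closed.

Regard the elements of $L$ as new symbols. Let $\theta$ be their type over $A$, and shrink their deviations to $z=\sqrt{1-\beta}\,Z(L/A)$. Then
\begin{equation}\label{shrink}
\delta_z(X)=(1-\beta)\delta(X/A)+\beta|X|\qquad\text{for }X\subseteq L.
\end{equation}
Since $\eta\leq\beta$, the triple $(L,\theta,z)$ is a safe pattern over $A'$. Also $\|Z(L/A)\|^2\leq k_1+1$, so $\|z-Z(L/A)\|\leq\beta\sqrt{k_1+1}=\eta_0/2$.

By Proposition~\ref{typical}(c), the pattern has at least $(n')^{\delta_z(L)-\eta}$ $\eta$-realizations $g$ in $\mcA'$. Call $g$ {\em good} if $A'\cup gL$ is $(k_0,\eta_0)$-closed. If $g$ is not good, then $gL$ is contained in a set $Y$ with $|Y|\leq k$ and $\delta(Y/A')\leq\delta_z(L)+\eta-\eta_0$. By \eqref{count}, there are $O((n')^{\delta_z(L)+3\eta-\eta_0})$ such $g$. As $4\eta<\eta_0$, the number of good realizations is at least
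\begin{equation}\label{good}
\tfrac12(n')^{\delta_z(L)-\eta}>0.
\end{equation}
For good $g$ the map $f\cup g$ is a $(k_0,\eta_0)$-match, because the two deviation vectors differ by at most $\eta+\eta_0/2+\eta\leq\eta_0$. So it takes $\bar b$ to a partner.

(iii) By (i), $d\geq\kappa$. By \eqref{count}, only $O(n^{l-d-\eta})$ proper tuples lie in a set $Y$ with $|Y|\leq k$ and $\delta(Y/A)\leq l-d-3\eta$. Choose $\bar b\in S$ that is not one of them, and carry out the construction in (ii). For $\rng(\bar b)\subseteq X\subseteq L$, \eqref{shrink} gives
\[
\delta_z(X)\geq(1-\beta)(l-d-3\eta)+\beta l\geq d_1,\qquad\text{where } d_1=l-d+\beta\kappa-3\eta.
\]
Hence every $\eta$-realization $g$ satisfies $\delta(gL/A'\cup gX)\leq\delta_z(L)-d_1+2\eta$ for these $X$, and this bound is nonnegative. Fix a tuple $\bar b'$ and apply Proposition~\ref{typical}(b) over $A'\cup\rng(\bar b')$. It shows that $O((n')^{\delta_z(L)-d_1+3\eta})$ realizations take $\bar b$ to $\bar b'$. Dividing \eqref{good} by this bound, we find that $\bar b$ has at least $c(n')^{d_1-4\eta}$ partners, for a constant $c>0$. Finally, $d_1-4\eta=l-d+\beta\kappa-7\eta$, and $\beta\kappa-7\eta>\gamma$.
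\hfill $\square$

\subsection{Proof of Theorem~\ref{main}}

The following property takes the place of asymptotic equivalence to a basic formula.

\begin{defin} {\bf (Tame formulas)}
A formula $\varphi(\bar x)$ is {\em tame} if for every $\eps>0$ there are $k$ and $\eta>0$ such that, for every $m$ and all sufficiently large $n,n'$,
\[
\big|\mcA(\varphi(\bar a))-\mcA'(\varphi(f\bar a))\big|\leq\eps
\]
whenever $\mcA\in\mbY_n$, $\mcA'\in\mbY_{n'}$, $f$ is a $(k,\eta)$-match from $\mcA$ to $\mcA'$ of size at most $m$, and $\bar a$ lies in the domain of $f$.
\end{defin}

\begin{lem}\label{quantile step}
If $\varphi_1(\bar x,\bar y),\ldots,\varphi_r(\bar x,\bar y)$ are tame, then so is $Q_{h,u,v}(\varphi_1,\ldots,\varphi_r:\bar y)$.
\end{lem}

\noindent
{\bf Proof.}
Let $l=|\bar y|$ and $\eps>0$. Let $k_0$ and $\eta_0<1$ witness the tameness of all $\varphi_i$ for $\eps$. Let the partial derivatives of $h$ on $[0,1]^r$ lie between $C_0>0$ and $C_1$. Choose constants as in \eqref{constants}, with $\eta$ so small that $rC_1\sqrt l\,\eta\leq\eps/2$.

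Fix $m$, a $(k,\eta)$-match $f:A\to A'$ of size at most $m$ from $\mcA\in\mbY_n$ to $\mcA'\in\mbY_{n'}$, and $\bar a$ in $A$. Asymptotic notation refers to $\min(n,n')\to\infty$. It may depend on $m$, but is uniform in the structures, in $f$ and $\bar a$, and in the numbers $c$ and $s$ below. By Proposition~\ref{typical}(a), $Z(A)$ and $Z(A')$ are $O(1)$.

By the {\em $i$-value} of a tuple $\bar b$ we mean $\mcA(\varphi_i(\bar a,\bar b))$ or $\mcA'(\varphi_i(f\bar a,\bar b))$, according to the structure in which it lies. Tameness, with the size bound $m+k$, shows that the $i$-values of partners differ by at most $\eps$. Let $H_i(c)$ be the proportion of $l$-tuples in $\mcA$ with $i$-value at most $c$, and let $H=(H_1,\ldots,H_r)$. Define $H'$ likewise in $\mcA'$.

\medskip
\noindent
{\bf Claim.} {\em For large $n,n'$, all $c\in[0,1]$ and all $s\in[u,v]$,}
\[
h(H(c))\geq s\rho_n\quad\Longrightarrow\quad h(H'(c+6\eps))\geq(s-\eps)\rho_{n'}.
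\]

\medskip
\noindent
The claim gives $q'_{h,(s-\eps)\rho_{n'}}\leq q_{h,s\rho_n}+6\eps$ for the quantiles in the two structures; this inequality is trivial if its right side is at least $1$. Integrating over $s$, we see that the value of the formula in $\mcA'$ exceeds its value in $\mcA$ by at most $6\eps+\eps/(v-u)$. The same argument applies to $f^{-1}$. Since $\eps$ is arbitrary, it only remains to prove the claim.

Assume that $h(H(c))\geq s\rho_n$. By Proposition~\ref{typical}(d) and Lemma~\ref{transfer}(i), every $l$-type $\theta$ over $A$ is the type of a generic tuple in $\mcA$. Choose one, and let $c_i(\theta)$ be its $i$-value. Apply Lemma~\ref{transfer}(i) to $f$ and to the identity on $A$. It follows that every generic tuple of type $\theta$, in either structure, has $i$-value within $\eps$ of $c_i(\theta)$. Put $\Pi_i(t)=\pi\{\theta:c_i(\theta)\leq t\}$ and $\Pi=(\Pi_1,\ldots,\Pi_r)$. Nongeneric tuples have proportion $o(1)$, so
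\[
H_i(c)\leq\Pi_i(c+\eps)+o(1),\qquad H'_i(c+6\eps)\geq\Pi_i(c+5\eps)-o(1).
\]
For fixed $m$, the numbers $h(\Pi(t))$ belong to a fixed finite set. Hence our assumption implies $h(\Pi(c+\eps))\geq0$. For the same reason, if $h(\Pi(c+5\eps))>0$, then $h(H'(c+6\eps))$ is bounded below by a positive constant and we are done.

There remains the critical case $h(\Pi(c+\eps))=h(\Pi(c+5\eps))=0$. As $h$ is strictly increasing and every type has positive probability, no $c_i(\theta)$ lies in $(c+\eps,c+5\eps]$. Let $\Theta_i=\{\theta:c_i(\theta)\leq c+\eps\}$. In both structures, a generic tuple has $i$-value at most $c+2\eps$ if its type is in $\Theta_i$, and greater than $c+4\eps$ otherwise.

We first find the contribution of the types. By Proposition~\ref{typical}(d) and the differentiability of $h$ at $\Pi(c+\eps)$,
\[
h(\fr(\Theta_1),\ldots,\fr(\Theta_r))=\rho_n(\zeta+o(1)),\qquad
\zeta=\sum_i\partial_ih(\Pi(c+\eps))\langle\zeta_{\Theta_i},Z(A)\rangle.
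\]
The same holds in $\mcA'$, with a number $\zeta'$. Both numbers are $O(1)$, and $|\zeta-\zeta'|\leq rC_1\sqrt l\,\eta\leq\eps/2$.

Next we consider the exceptional tuples. Among the proper tuples of $\mcA$, let
\begin{align*}
P_i&=\{\bar b:\text{the type of $\bar b$ is not in $\Theta_i$, and its $i$-value is at most }c+2\eps\},\\
M_i&=\{\bar b:\text{the type of $\bar b$ is in $\Theta_i$, and its $i$-value exceeds }c+2\eps\}.
\end{align*}
Define $P'_i$ and $M'_i$ likewise in $\mcA'$, but with $c+3\eps$ in place of $c+2\eps$. All these sets consist of nongeneric tuples. Write $\max_i|P_i|=n^{l-d}$ and $\max_i|M_i|=n^{l-e}$, with exponent $d$ or $e$ equal to $\infty$ if the maximum is $0$. Define $d'$ and $e'$ likewise. Partners of members of $P_i$ lie in $P'_i$, and partners under $f^{-1}$ of members of $M'_i$ lie in $M_i$. So Lemma~\ref{transfer}(iii) gives
\begin{equation}\label{exponents}
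d'\leq d-\gamma,\qquad e'\geq e+\gamma.
\end{equation}
We have $H_i(c+2\eps)=\fr(\Theta_i)+(|P_i|-|M_i|)/n^l+O(1/n)$, and similarly in $\mcA'$. The mean value theorem now yields
\begin{align}
s\rho_n\leq h(H(c+2\eps))&\leq\rho_n(\zeta+o(1))+rC_1n^{-d}-C_0n^{-e},\label{upper}\\
h(H'(c+3\eps))&\geq\rho_{n'}(\zeta'-o(1))+C_0(n')^{-d'}-rC_1(n')^{-e'}.\label{lower}
\end{align}
Recall that $\rho_n=n^{-1/2+o(1)}$. There are two cases.

Suppose that $d\geq1/2+\gamma/2$. Then $n^{-d}=o(\rho_n)$, so \eqref{upper} gives both $\zeta\geq s-o(1)$ and $n^{-e}=O(\rho_n)$. By \eqref{exponents}, $e'\geq1/2+\gamma-o(1)$, so $(n')^{-e'}=o(\rho_{n'})$. The right side of \eqref{lower} is therefore at least $(s-\eps/2-o(1))\rho_{n'}$.

Suppose that $d<1/2+\gamma/2$. By \eqref{upper}, $n^{-e}=O(\rho_n+n^{-d})$, so $e\geq d-\gamma/2-o(1)$. By \eqref{exponents}, $d'<1/2-\gamma/2$ and $e'\geq d\geq d'+\gamma$. Thus both $\rho_{n'}$ and $(n')^{-e'}$ are $o((n')^{-d'})$. The positive term $C_0(n')^{-d'}$ dominates, and the right side of \eqref{lower} exceeds $v\rho_{n'}$.

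In both cases $h(H'(c+6\eps))\geq h(H'(c+3\eps))\geq(s-\eps)\rho_{n'}$ for large $n,n'$.
\hfill $\square$

\begin{prop}\label{all tame}
Every formula of $wPLA^*(\sigma)$ is tame.
\end{prop}

\noindent
{\bf Proof.}
Constants and atomic formulas are tame. Connectives preserve tameness because they are uniformly continuous. For a maximum over $\bar y$, let $k_0,\eta_0$ witness the tameness of the subformula for $\eps$, and apply Lemma~\ref{transfer}(ii) to $f$ and to $f^{-1}$. Every value of the subformula on one side is within $\eps$ of a value on the other side, so the maxima differ by at most $\eps$. Together with Lemma~\ref{quantile step}, this shows that a test applied to tame formulas gives a tame formula. If $F$ is window continuous and $\eps>0$, take the tests and the number $\gamma$ from Definition~\ref{window continuity}. Any $k$ and $\eta$ that witness the tameness of these finitely many tests for $\gamma$ also witness that of the aggregation by $F$ for $\eps$.
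\hfill $\square$

\medskip
\noindent
We can now complete the proof of Theorem~\ref{main}. By Proposition~\ref{typical}(a), for all $k$ and $\eta$ the empty map is a $(k,\eta)$-match between any two sufficiently large typical structures. If $\varphi$ is a sentence, Proposition~\ref{all tame} therefore shows that the diameter of its set of values on $\bigcup_{n\geq N}\mbY_n$ tends to $0$ as $N\to\infty$. This gives $c_\varphi$.

Suppose that $|\bar x|=l\geq1$. For $\eps>0$, let $k_0,\eta_0$ witness the tameness of $\varphi(\bar x)$, and use them to define genericity over $\es$. For an $l$-type $\theta$, let $I_\eps$ be the set of values of $\varphi$ at generic tuples of type $\theta$ in sufficiently large typical structures. By Lemma~\ref{transfer}(i), $I_\eps$ has diameter at most $\eps$, and any finitely many of these sets intersect. So their closures have a common point $c_\theta$. By symmetry and Lemma~\ref{transfer}(i), a fixed tuple of distinct elements is generic with high probability. Hence we may take for $\psi$ an aggregation-free formula with value $c_\theta$ on tuples of type $\theta$.
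\hfill $\square$

\subsection{Proof of Corollary~\ref{second term}}

We may assume that each aggregation binds one variable. By a {\em term} we mean an expression $M(2\psi-1)$ with $M>0$ and $\psi\in wPLA^*(\sigma)$. After rescaling, terms are closed under continuous real functions, under max, min and am, and under definitions by quantifier-free cases. We show by induction that for every subformula $\varphi(\bar x)$ there are an aggregation-free $\varphi^0$ and a term $\varphi^1$ such that
\[
\mcA(\varphi(\bar a))=\mcA(\varphi^0(\bar a))+\rho_n\mcA(\varphi^1(\bar a))+o(\rho_n),
\]
uniformly for $\mcA\in\mbY_n$ and all $\bar a$. For a sentence, $\varphi^0$ is a constant and $\varphi^1$ converges by Theorem~\ref{main}, which proves the corollary. We may treat each quantifier-free type of $\bar a$ separately. Constants and atomic formulas are trivial.

For a connective $\msfC$ we have $\msfC(\bar c+\rho_n\bar z)=\msfC(\bar c)+\rho_n\msfC'(\bar c;\bar z)+o(\rho_n)$, where $\msfC'$ is the directional derivative. On bounded sets the difference quotients are equi-Lipschitz in $\bar z$. So the estimate is uniform for bounded $\bar z$, and $\msfC'(\bar c;\cdot)$ is continuous. Errors $o(\rho_n)$ in the arguments change the value by $o(\rho_n)$.

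Let $\varphi=\max_y\psi$, where $|\psi^1|\leq M$. All $1$-types over $\bar a$ are realized, so the maximum $\varphi^0$ of $\psi^0(\bar a,b)$ depends only on the type of $\bar a$. Since $\psi^0$ has finitely many values, for large $n$ only those $b$ that attain this maximum matter. Let $\varphi^1$ be the maximum over $y$ of the term that equals $\psi^1$ at those $b$ and $-M$ elsewhere. The minimum is similar.

Let $\varphi=\mr{am}_y\psi$, and let $c_\theta$ be the value of $\psi^0(\bar a,\cdot)$ on the $1$-type $\theta$. Then $\varphi$ has the value $\sum_\theta c_\theta\fr(\theta)+\rho_n\mr{am}_y\psi^1+o(\rho_n)$. So it is enough to express $(\fr(\theta)-\pi(\theta))/\rho_n$ by a term. By Proposition~\ref{typical}(a) and (d), this number lies in a fixed interval $[-M,M]$. Let $\chi(\bar x,y)$ say that $y$ is outside $\bar x$ and has type $\theta$, and let $h(\nu)=\nu-\pi(\theta)$. On the values of $\neg\chi$, the quantile $q_{h,s\rho_n}$ is $0$ if $\fr(\theta)-\pi(\theta)\geq s\rho_n$, and $1$ otherwise. Hence the number equals $M(1-2Q_{h,-M,M}(\neg\chi:y))$.
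\hfill $\square$

\section{Necessity of the window width}\label{necessity}

\noindent
We now locate the point between the average and the median at which convergence is lost. The negative part uses a ternary relation, which makes it easy to code relations on small sets. Following \cite{KW}, two formulas are {\em asymptotically equivalent} if the maximum over $\bar a$ of the absolute difference of their values tends to $0$ in probability.

\begin{theor}\label{trichotomy}
Let $\sigma=\{R\}$, where $R$ is ternary and $\alpha_R=1/2$. Let $w$ be nondecreasing, with $0<w(n)\leq n$ and $w(n)=o(n)$. Put $\lambda_n=w(n)/\sqrt{n\log n}$, and consider the logic $PLA^*(\sigma,\{\max,\min,\mr{am},\midw\})$, with all ranks equal to $1$.
\begin{enumerate}
\item[(i)] If $\lambda_n\to\infty$, then every formula is asymptotically equivalent to an aggregation-free formula. So every sentence converges in probability to a constant.
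\item[(ii)] If $\lambda_n\to\lambda\in(0,\infty)$, then every sentence converges in probability to a constant. However, $\midw(R(x,y,z):z)$ is not asymptotically equivalent to any formula that takes only finitely many values.
\item[(iii)] In all other cases, the value of some sentence does not converge in distribution.
\end{enumerate}
\end{theor}

\noindent
The $L_0$-basic formulas of \cite{KW} take finitely many values, whatever $L_0$ is. So (ii) rules out every elimination of the kind considered there.

\medskip
\noindent
{\bf Proof.}
(i) Changing every entry of the input by at most $\eps$ changes each of the four aggregation functions by at most $\eps$. By induction, it therefore suffices to aggregate an aggregation-free $\psi(\bar x,y)$. Let $\mcA\in\mbY_n$, and let $\bar p$ list the values $\mcA(\psi(\bar a,b))$. By Proposition~\ref{typical}(a) and (d), the quantifier-free type of $\bar a$ determines $\rng(\bar p)$ and a step function that is uniformly within $O(\rho_n)$ of $H_{\bar p}$. This settles max, min and am. Let $\mfg$ be the quantile function of that step function. Near $\alpha=1/2$ we have $\mfg(\alpha-O(\rho_n))\leq\mfg_{\bar p}(\alpha)\leq\mfg(\alpha+O(\rho_n))$. Since $\rho_n=o(w(n)/n)$ and $w(n)/n\to0$, $\midw(\bar p)$ tends uniformly to the mean of the two one-sided limits of $\mfg$ at $1/2$.

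For the other parts, write $w=w(n)$, $\Delta=\sqrt{(n\log n)/2}$ and
\[
d(a,b)=|\{c:\mcA\models R(a,b,c)\}|-n/2.
\]
These $n^2$ variables are independent and symmetric. By Hoeffding's inequality and the normal approximation to binomial tails \cite[Section~VII.6]{Fel}, for large $n$ we have
\begin{equation}\label{binomial}
n^{-t^2}/\log n\ \leq\ \mbbP_n(d(a,b)\geq t\Delta)\ \leq\ n^{-t^2}\qquad(0\leq t\leq2).
\end{equation}
Consequently the set of all $d(a,b)/\Delta$ converges in probability to $[-\sqrt2,\sqrt2]$ in the Hausdorff distance.

(ii) Convergence follows from Proposition~\ref{examples} and Theorem~\ref{main}. By \eqref{mid on bits}, the given formula has the values $\cut(1/2+d(a,b)/w)$. They become dense in an interval of positive length, so they cannot all approach a fixed finite set.

(iii) We first build a formula that compares values of $d$. For pairs of variables $\bar x,\bar x',\bar v$, let
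\begin{align*}
\chi_1&=(R(\bar v,z)\wedge R(\bar x',z))\vee(\neg R(\bar v,z)\wedge\neg R(\bar x,z)),\\
\chi_2&=(R(\bar v,z)\wedge\neg R(\bar x,z))\vee(\neg R(\bar v,z)\wedge R(\bar x',z)),\\
\mr{less}(\bar x,\bar x')&=\cut\Big(2\max_{\bar v}\big(\midw(\chi_1:z)\wedge\midw(\chi_2:z)\big)-1\Big).
\end{align*}
Fix values $\bar a,\bar a'$ for $\bar x,\bar x'$, and put $e=d(\bar a')-d(\bar a)$. If $N_i$ elements $z$ satisfy $\chi_i$, then $N_1+N_2=n+e$. Condition on $R(\bar a,\cdot)$ and $R(\bar a',\cdot)$. For each other pair $\bar v$, independently, $N_1-N_2$ is a sum of at most $n$ random signs. So $|N_1-N_2|\leq1$ with probability at least a constant times $n^{-1/2}$. With high probability such a $\bar v$ exists for all $\bar a,\bar a'$, and then \eqref{mid on bits} gives
\begin{equation}\label{less}
\cut((e-1)/w)\leq\mcA(\mr{less}(\bar a,\bar a'))\leq\cut(e/w).
\end{equation}

Suppose that $\lambda_n$ has two limit points $\lambda<\lambda'\leq\infty$. Choose $j$ with $2/j<\lambda'$. By \eqref{less} and the Hausdorff convergence above, with high probability the sentence
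\[
\max_{\bar x_0,\ldots,\bar x_j}\ \bigwedge_{i=1}^j\mr{less}(\bar x_{i-1},\bar x_i)
\]
has the value $\min(1,(2/j+o(1))/\lambda_n)$. This has different limits along the two subsequences.

It remains to treat $\lambda_n\to0$. We define small sets and quantify over relations on them, as in \cite{KS, SS}. Let
\[
K=K_n=\min\big(\Delta/(w+1),\sqrt{\log n}\big),\qquad\eps=1/K.
\]
Then $K\to\infty$, and $n^\eps\geq\exp\sqrt{\log n}$ exceeds every fixed power of $\log n$. Put
\[
\mr{gap}(x,y)=\min_z\cut\big(|4\,\mr{less}((x,z),(x,y))-2|-1\big).
\]
Call a pair $(a,b)$ {\em weak} if this formula has a positive value at it, and {\em strong} if the value is $1$. For a weak pair, no value of $\mr{less}((a,c),(a,b))$ lies in $[1/4,3/4]$. Then $\cut(3/2-2\,\mr{less}((a,c),(a,b)))$, as a function of $c$, is the indicator of a set $S(a,b)$. By \eqref{less},
\begin{equation}\label{gap}
d(a,c)-d(a,c')\geq w/2-1\qquad\text{if }c\in S(a,b)\text{ and }c'\notin S(a,b).
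\end{equation}
Call a binary relation on a set $U$ {\em coded} if it is the restriction to $U$ of some $R(c,\cdot,\cdot)$. We claim that the following hold with high probability.
\begin{enumerate}
\item For every $1\leq i\leq K/100$ there is a strong pair with $|S(a,b)|=i$.
\item Every binary relation on every set of size at most $K/50$ is coded.
\item If $(a,b)$ is weak and $S(a,b)$ has a coded total preorder, then $|S(a,b)|\leq5K^2$.
\end{enumerate}

For (1), consider the event that exactly $i$ of the numbers $d(a,\cdot)$ are at least $(1+2\eps)\Delta$, and the others are less than $(1+\eps)\Delta$. By \eqref{binomial}, its probability is at least
\[
\Big(\frac ni\Big)^i\Big(\frac{n^{-1-5\eps}}{\log n}\Big)^i\Big(1-\frac1n\Big)^n\geq\frac{n^{-6\eps i}}4\geq n^{-1/2}.
\]
These events are independent for different $a$, so with high probability one of them occurs for each $i$. Among the $i$ elements, let $b$ minimize $d(a,b)$. Since $\eps\Delta\geq w+1$, \eqref{less} shows that $(a,b)$ is strong and that $S(a,b)$ consists of these $i$ elements.

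For (2), each $c$ codes a given relation independently with probability at least $2^{-K^2/2500}\geq n^{-1/2}$. A union bound over the sets and relations suffices.

For (3), the expected number of coded total preorders on sets of size $i$ is at most $n^{i+1}2^i2^{-i^2}$. This tends to $0$ for $i=\lfloor5\log n\rfloor$. So we may assume that $|S(a,b)|\leq5\log n$, which settles the case $K=\sqrt{\log n}$. Otherwise $w+1=\eps\Delta$, so $w/2-1\geq\eps\Delta/3$ for large $n$. By \eqref{binomial}, the expected number of $c$ with $d(a,c)\geq(1-\eps/6)\Delta$ is at least $n^{\eps/4}/\log n\geq\log^2n$. By the Chernoff bound, with high probability every $a$ has more than $5\log n$ such $c$. One of them lies outside $S(a,b)$. So by \eqref{gap}, all $c\in S(a,b)$ satisfy $d(a,c)\geq(1+\eps/6)\Delta$. The probability that some $a$ has at least $6K$ such $c$ is at most $n\cdot(n^{-\eps/3})^{6K}=1/n$. This proves (3).

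A {\em tower of height $j$} is a finite set with a total preorder and a membership relation, such that the classes of the preorder are $U_1<\cdots<U_j$, $|U_1|=1$, and membership identifies $U_{i+1}$ with the power set of $U_i$. This is a first-order property: require extensionality, an empty set, and closure under adding one element. With a third relation that marks alternate classes, the parity of $j$ is first-order too. A tower of height $j$ has a size $T_j$ that depends only on $j$, and $T_{j+1}\geq2^{T_j/2}$.

By quantifying over codes we obtain formulas $\mr{odd}(\bar x)$, $\mr{even}(\bar x)$ and $\mr{inj}(\bar x,\bar x')$ that are $0/1$-valued on weak pairs. The first two say that coded relations make $S(\bar x)$ a tower of odd, respectively even, height. The third says that some $R(c,\cdot,\cdot)$ restricts to an injection from $S(\bar x)$ to $S(\bar x')$. Let $\varphi$ be
\[
\min_{\bar x}\Big(\neg\mr{gap}(\bar x)\vee\neg\mr{odd}(\bar x)\vee\max_{\bar x'}\big(\mr{gap}(\bar x')\wedge\mr{even}(\bar x')\wedge\mr{inj}(\bar x,\bar x')\big)\Big).
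\]
Since $w$ is nondecreasing, $K_{n+1}\leq2K_n$ for large $n$. Let $n_j$ be the least $n$ with $K_n\geq100T_j$. For large $j$ we then have $K_{n_j}\leq200T_j$, and so $5K_{n_j}^2<T_{j+1}$. By (1)--(3), with high probability for $n=n_j$, some strong pair carries a tower of height $j$, no weak pair carries a higher tower, and all injections between the towers that occur are coded. So $\varphi$ has the value $1$ if $j$ is even, and $0$ if $j$ is odd.
\hfill $\square$

\section{Conclusion}

\noindent
On random structures with independent atomic facts of constant probability, continuity at the frequency parameters is not necessary for a convergence law. Aggregation functions may resolve frequencies down to the scale $\sqrt{\log n/n}$, where elimination already fails. As a result, every sentence with proportion quantifiers has a sharp, possibly infinite, threshold in its tolerance at this scale. For trimmed means of nondecreasing width over a ternary relation, no smaller scale preserves convergence.

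Several questions remain. We have not treated conditioning formulas, or distributions that are themselves defined by aggregation, as in \cite{KW1}. We have not given an algorithm for $c_\varphi$ or $s_\varphi$. Finally, we have not determined whether Theorem~\ref{trichotomy}(iii) holds with a single binary relation.

\end{document}
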